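\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Transport Trust Regions for Policy Optimization:\\ A Short Proof of Strong Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust region methods improve a policy while limiting how far it moves. Terpin, Lanzetti, Yardim, D\"orfler, and Ramponi measured this movement by an optimal transport discrepancy averaged over the states. They showed that the update problem has a one-dimensional dual with the same value, and that both problems have solutions. Existing routes to this result go through Kantorovich duality, derivatives of the dual objective, or an interchange of maximization and integration. In this paper, we give a one-page proof that needs none of these. The dual value is a sublinear functional of the integrand, and three substitutions show that any linear functional supporting it at the advantage is an optimal transport of the current policy. Strong duality and the existence of an optimal policy thus follow together. We also recover the closed-form policy update by an elementary argument.
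\end{abstract}

\section{Introduction}
Trust Region Policy Optimization (TRPO)~\cite{Schulman} is a standard method in reinforcement learning. Each iteration maximizes the expected advantage among the policies near the current one. Terpin et al.~\cite{Terpin} define nearness through optimal transport, which takes the geometry of the actions into account. Their main theorem reduces the resulting infinite-dimensional problem to a minimization over one scalar, and their algorithm is built on this reduction.

The original proof has several layers. Kantorovich duality gives weak duality. For the reverse inequality, the authors import formulas for the one-sided derivatives of a regularized advantage, select its extreme maximizers measurably, differentiate under the integral, and mix the two selections. We show that the theorem needs none of these steps. The idea is to let the objective depend on the old action as well as the new one. The transport cost is then itself an admissible objective, and substituting it yields the trust region constraint.

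\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove \cite[Theorem~1]{Terpin} in full, including primal and dual attainment. The proof has no case distinction and cites only the Hahn--Banach theorem, the Riesz representation theorem, and the existence of conditional distributions.
\item We derive the closed-form optimal policy of~\cite{Terpin} without derivatives and without citing a selection theorem. This argument does not use the three results above, so it also gives an independent, elementary proof of the theorem.
\end{enumerate}

\section{Related Works}
For finite spaces, the update problem is a linear program, whose dual was studied in~\cite{Song}. The continuous case is related to Wasserstein Distributionally Robust Optimization (DRO). The proof in~\cite{Terpin} adapts the first-order argument of Gao and Kleywegt~\cite{Gao}. Blanchet and Murthy~\cite{Blanchet} instead apply Fenchel duality to continuous functions on a product space. Recently, \cite[Theorems~3.2 and~3.5]{Maar} combined that method with measurable selection to treat perturbations of a conditional law. The simplest earlier proof of DRO duality known to us is that of Zhang, Yang, and Gao~\cite{Zhang}, also adopted in the survey~\cite{Kuhn}. It takes two Legendre transforms in the radius and invokes an interchangeability principle; see Remark~\ref{rem:zhang}.

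Closest to our argument are Bartl, Drapeau, and Tangpi~\cite{Bartl} and Eckstein, Kupper, and Pohl~\cite{Eckstein}, from whom we take the view of the dual value as a functional of the integrand; see Remark~\ref{rem:bartl}. Producing a coupling by the Hahn--Banach theorem is also an established idea. It appears in Strassen's work~\cite{Strassen}, and Edwards~\cite{Edwards} used it for a simple proof of Kantorovich duality. Our contribution is to combine these two ideas so that the dual formula, exactly as it is written, produces the optimal policy.

\section{Preliminaries}
\noindent\textbf{Notation.}
For a compact metric space $\mathcal X$, we write $\cC(\mathcal X)$ for the real continuous functions and $\mathcal P(\mathcal X)$ for the Borel probability measures on $\mathcal X$. The image of a measure $\alpha$ under a Borel map $T$ is $T_\#\alpha$. A \emph{kernel} from $\mathcal X$ to $\mathcal Y$ is a family $\kappa(\cdot|x)\in\mathcal P(\mathcal Y)$ such that $x\mapsto\kappa(B|x)$ is Borel for each Borel set $B$.

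\medskip\noindent\textbf{Markov Decision Process.}
We work with a discounted Markov decision process with states $\cS$ and actions $\cA$. A policy is a kernel from $\cS$ to $\cA$, and $\Pi$ is the set of policies. The process enters only through two objects attached to the current policy $\pi$: its advantage $A^\pi:\cS\times\cA\to\mathbb R$ and its discounted state-occupancy measure $\rho_\pi$. We normalize $\rho_\pi$ to have mass one. This loses nothing, because multiplying $\rho_\pi$ and the radius $\varepsilon$ by a common factor multiplies both objectives below by that factor and preserves the feasible set.

\medskip\noindent\textbf{Optimal transport.}
For $\alpha,\beta\in\mathcal P(\cA)$, let $\Gamma(\alpha,\beta)$ be the set of their couplings. A cost $c:\cA\times\cA\to[0,\infty)$ defines the discrepancy
\[
C(\alpha,\beta):=\inf_{\gamma\in\Gamma(\alpha,\beta)}\int c(a,b)\dd\gamma(a,b).
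\]

\noindent\textbf{Classical results.}
Let $\mathcal X,\mathcal Y$ be compact metric spaces. We use the following facts.
\begin{itemize}
\item \emph{Hahn--Banach} \cite[Theorem~3.2]{RudinFA}. Let $V$ be a real vector space and let $p:V\to\mathbb R$ be sublinear, i.e., $p(g+h)\le p(g)+p(h)$ and $p(tg)=tp(g)$ for $t>0$. For each $f\in V$ there is a linear $\ell\le p$ with $\ell(f)=p(f)$. (Extend $tf\mapsto tp(f)$, which is dominated by $p$ since $0=p(0)\le p(f)+p(-f)$.)
\item \emph{Riesz} \cite[Theorems~2.14 and~2.18]{RudinRCA}. A positive linear functional on $\cC(\mathcal X)$ is integration against a unique finite Borel measure.
\item \emph{Conditional distributions} \cite[Theorems~6.3 and~6.4]{Kallenberg}. If $\nu\in\mathcal P(\mathcal X\times\mathcal Y)$ has first marginal $\mu$, then $\mathrm d\nu(x,y)=\mathrm d\kappa(y|x)\dd\mu(x)$ for some kernel $\kappa$.
\end{itemize}

\section{Duality for Optimal Transport Trust Regions}
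In this section, we state the results and compare our argument with earlier ones. The proofs are in Appendix~\ref{app:proofs}.

\subsection{The policy update}
Given $\pi\in\Pi$ and $\varepsilon>0$, the next policy should solve
\begin{equation}\label{P}\tag{P}
\begin{aligned}
\sup_{\tilde\pi\in\Pi}\quad & R(\tilde\pi):=\int_\cS\int_\cA A^\pi(s,b)\dd\tilde\pi(b|s)\dd\rho_\pi(s)\\
\text{s.t.}\quad & \int_\cS C\bigl(\pi(\cdot|s),\tilde\pi(\cdot|s)\bigr)\dd\rho_\pi(s)\le\varepsilon .
\end{aligned}
\end{equation}
We only ever compare the integrand of the constraint with Borel functions. Its measurability therefore plays no role, and the reader may take that integral to be an upper integral.

\subsection{Dual of problem \eqref{P}}
We need only part of the hypotheses of~\cite{Terpin}.

\begin{assumption}\label{as:spaces}
$\cS$ and $\cA$ are nonempty compact metric spaces.
\end{assumption}

\begin{assumption}\label{as:cont}
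The functions $A^\pi$ and $c$ are continuous, and $c$ vanishes on the diagonal.
\end{assumption}

Write $\mathrm d\mu(s,a):=\mathrm d\pi(a|s)\dd\rho_\pi(s)$ for the current state-action distribution. For $\lambda\ge0$, set
\[
\Phi_\lambda(s,a):=\max_{b\in\cA}\{A^\pi(s,b)-\lambda c(a,b)\},
\]
and let $\cD_\lambda(s,a)$ be the set of actions $b$ attaining this maximum. Maximizing a jointly continuous function over a fixed compact set preserves continuity, so $\Phi$ is continuous in $(\lambda,s,a)$.

\begin{theorem}[Dual formulation; {\cite[Theorem~1]{Terpin}}]\label{thm:dual}
Let $\pi\in\Pi$ and $\varepsilon>0$, and let Assumptions~\ref{as:spaces} and~\ref{as:cont} hold. Then the value of \eqref{P} equals
\begin{equation}\label{D}\tag{D}
\inf_{\lambda\ge0}\Bigl\{\lambda\varepsilon+\int\Phi_\lambda\dd\mu\Bigr\},
\end{equation}
and both the supremum in \eqref{P} and the infimum in \eqref{D} are attained.
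\end{theorem}

Intuitively, the derivative of an optimal value with respect to a linear objective is the optimizer. We therefore vary the objective in \eqref{D} and read an optimal policy off a supporting linear functional. An optimal policy can also be written explicitly, as in~\cite{Terpin}.

\begin{corollary}[Optimal policy]\label{cor:policy}
In the setting of Theorem~\ref{thm:dual}, let $\lambda^*$ be any minimizer of \eqref{D}.
\begin{enumerate}
\item For each $\lambda\ge0$ there are Borel maps $\underline T_\lambda,\overline T_\lambda:\cS\times\cA\to\cA$ with
\[
\underline T_\lambda(s,a)\in\argmin_{b\in\cD_\lambda(s,a)}c(a,b),\qquad
\overline T_\lambda(s,a)\in\argmax_{b\in\cD_\lambda(s,a)}c(a,b)
\]
for all $s,a$. Denote their average costs by $\underline k(\lambda):=\int c(a,\underline T_\lambda(s,a))\dd\mu$ and $\overline k(\lambda):=\int c(a,\overline T_\lambda(s,a))\dd\mu$.
\item If $\lambda^*>0$, some $t^*\in[0,1]$ satisfies $t^*\underline k(\lambda^*)+(1-t^*)\overline k(\lambda^*)=\varepsilon$.
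\item With this $t^*$, or with $t^*=1$ if $\lambda^*=0$, problem \eqref{P} is solved by
\begin{equation}\label{eq:policy}
\tilde\pi(\cdot|s):=t^*\,\underline T_{\lambda^*}(s,\cdot)_\#\pi(\cdot|s)+(1-t^*)\,\overline T_{\lambda^*}(s,\cdot)_\#\pi(\cdot|s).
\end{equation}
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:zhang}
One can reach Theorem~\ref{thm:dual} by the method of~\cite{Zhang}, working on $\cS\times\cA$ with infinite cost between distinct states. That route requires (i) concavity of the value in the radius and Legendre biconjugation; (ii) a proof that maximization and integration can be interchanged, by an exact or approximate measurable choice of maximizers; (iii) a separate weak compactness argument, since \cite[Theorem~1]{Zhang} provides no primal maximizer; and (iv) conditioning, to turn a measure into a policy. A minimax theorem can replace (i), but leaves (ii)--(iv). Our proof keeps (iv) and replaces (i)--(iii) by one application of Hahn--Banach and Riesz. The saving relies on the compactness and continuity assumed in~\cite{Terpin}; the duality of~\cite{Zhang} also covers noncompact spaces and measurable data.
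\end{remark}

\begin{remark}\label{rem:bartl}
In~\cite{Bartl,Eckstein}, the dual functional acts on functions of the destination point alone. A supporting measure is then only a marginal. To bound its transport cost, one identifies the convex conjugate of the functional, which amounts to Kantorovich duality. Our functional acts on functions of $(s,a,b)$. Its supporting measures are already transport plans, and their cost is bounded by evaluating at $c$.
\end{remark}

\begin{remark}
For $\lambda^*=0$, the corollary in~\cite{Terpin} prints $t^*=0$, while the discussion after it prescribes the closest maximizer, i.e., $t^*=1$. The latter is correct. Take one state, $\cA=\{0,1\}$, zero reward, $c(a,b)=|a-b|$, $\pi=\delta_0$, and $\varepsilon=1/2$. Then $\lambda^*=0$, and $t^*=0$ gives the infeasible policy $\delta_1$.
\end{remark}

\section{Conclusion and Future Work}
Strong duality for optimal transport trust regions follows from the sublinearity of the dual value, and the same observation supplies an optimal policy. The structure of the pointwise maximizers matters only for the closed-form update. It would be useful to have an equally short treatment of unbounded action spaces, where a supporting functional need not be a measure and a growth condition must take the place of compactness.

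\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:dual}}
Let $Z:=\cS\times\cA\times\cA$. A point $(s,a,b)\in Z$ records a state, an old action, and a new action. For $\lambda\ge0$ and $g\in\cC(Z)$, define
\[
G(\lambda,g):=\lambda\varepsilon+\int\max_{b\in\cA}\{g(s,a,b)-\lambda c(a,b)\}\dd\mu(s,a),
\]
where the integrand is continuous. With $f(s,a,b):=A^\pi(s,b)$, the objective of \eqref{D} is $G(\lambda,f)$.

\begin{proposition}[Weak duality]\label{prop:weak}
If $\tilde\pi$ is feasible for \eqref{P} and $\lambda\ge0$, then $R(\tilde\pi)\le G(\lambda,f)$.
\end{proposition}
\begin{proof}
Integrate $A^\pi(s,b)\le\Phi_\lambda(s,a)+\lambda c(a,b)$ against a coupling of $\pi(\cdot|s)$ and $\tilde\pi(\cdot|s)$. Taking the infimum over couplings gives
\[
\int A^\pi(s,b)\dd\tilde\pi(b|s)\le\int\Phi_\lambda(s,a)\dd\pi(a|s)+\lambda\,C\bigl(\pi(\cdot|s),\tilde\pi(\cdot|s)\bigr).
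\]
Now integrate against $\rho_\pi$ and use the constraint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
\emph{Step 1: the dual value is attained and sublinear.}
The function $G(\cdot,g)$ is Lipschitz, and the choice $b=a$ shows that $G(\lambda,g)\ge\lambda\varepsilon-\|g\|_\infty$. Hence the minimum
\[
p(g):=\min_{\lambda\ge0}G(\lambda,g)
\]
exists. In particular, \eqref{D} has a minimizer and its value is $p(f)$. Since a maximum is subadditive and positively homogeneous,
\[
G(\lambda+\lambda',g+g')\le G(\lambda,g)+G(\lambda',g'),\qquad G(t\lambda,tg)=tG(\lambda,g)\quad(t>0).
\]
Minimizing over $\lambda$ and $\lambda'$ shows that $p$ is sublinear.

\smallskip
\emph{Step 2: a supporting functional is a transport plan.}
By Hahn--Banach, there is a linear functional $\ell$ on $\cC(Z)$ with
\[
\ell(f)=p(f),\qquad \ell(g)\le G(\lambda,g)\quad\text{for all }\lambda\ge0,\ g\in\cC(Z).
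\]
We make three substitutions in this inequality.
\begin{itemize}
\item Take $\lambda=0$ and $g\le0$. Then $\ell(g)\le0$, so $\ell$ is positive. By Riesz, $\ell$ is integration against a finite Borel measure $\nu$ on $Z$.
\item Take $\lambda=0$ and $g=\pm h(s,a)$ with $h\in\cC(\cS\times\cA)$. Then $\int h\dd\nu=\int h\dd\mu$, so $\nu$ is a probability measure with $(s,a)$-marginal $\mu$.
\item Take $\lambda=1$ and $g=c(a,b)$. Then $\int c\dd\nu\le\varepsilon$.
\end{itemize}

\emph{Step 3: the plan gives an optimal policy.}
Conditioning on $(s,a)$, write $\mathrm d\nu=\mathrm d\kappa(b|s,a)\dd\pi(a|s)\dd\rho_\pi(s)$, and define the policy
\[
\tilde\pi(\cdot|s):=\int\kappa(\cdot|s,a)\dd\pi(a|s).
\]
For each $s$, the measure $\mathrm d\kappa(b|s,a)\dd\pi(a|s)$ couples $\pi(\cdot|s)$ and $\tilde\pi(\cdot|s)$. Therefore
\[
\int C\bigl(\pi(\cdot|s),\tilde\pi(\cdot|s)\bigr)\dd\rho_\pi(s)\le\int c\dd\nu\le\varepsilon,
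\qquad
R(\tilde\pi)=\int f\dd\nu=p(f).
\]
So $\tilde\pi$ is feasible and achieves the value of \eqref{D}. By Proposition~\ref{prop:weak}, it is optimal.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:policy}}
Theorem~\ref{thm:dual} is now proved, and this subsection serves only to obtain the explicit formula \eqref{eq:policy}. The mixture of closest and farthest maximizers is due to~\cite{Gao,Terpin}. We justify it by comparing values of the dual objective.

We use the fact that every nonempty compact metric space is a continuous image of the Cantor set $K\subset[0,1]$ \cite[Theorem~4.18]{Kechris}. Choosing the least preimage in $K$ is a classical way to obtain Borel maps; cf.~\cite{Federer}.

\begin{lemma}\label{lem:select}
Let $Y$ be a metric space, let $E\subset Y\times\cA$ be closed with nonempty sections $E_y$, and let $w:Y\times\cA\to\mathbb R$ be continuous. Then $m(y):=\min_{b\in E_y}w(y,b)$ is lower semicontinuous, and there is a Borel map $T:Y\to\cA$ with $T(y)\in\argmin_{b\in E_y}w(y,b)$ for all $y$.
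\end{lemma}
\begin{proof}
For closed $F\subset\cA$, let $m_F(y):=\min_{b\in E_y\cap F}w(y,b)$, with $\min\emptyset=+\infty$. If $y_n\to y$ and $m_F(y_n)\le r\in\mathbb R$, then any cluster point $b$ of the corresponding minimizers lies in $E_y\cap F$ and has $w(y,b)\le r$. Thus every $m_F$, including $m=m_\cA$, is lower semicontinuous.

Fix a continuous surjection $q:K\to\cA$. The points of $K$ that $q$ maps into $\argmin_{b\in E_y}w(y,b)$ form a nonempty compact set; let $u(y)$ be its least element. For $r\in\mathbb R$ and $F=q(K\cap(-\infty,r])$, the set $\{u\le r\}=\{m_F=m\}$ is Borel. Take $T=q\circ u$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:policy}]
\emph{1.} Let $Y=[0,\infty)\times\cS\times\cA$ and $E=\{(\lambda,s,a,b):b\in\cD_\lambda(s,a)\}$, which is closed because $\Phi$ is continuous. Lemma~\ref{lem:select} with $w=c$ and $w=-c$ gives $\underline T_\lambda$ and $\overline T_\lambda$. It also shows that their bounded pointwise costs are, respectively, lower and upper semicontinuous in $\lambda$. By Fatou's lemma, $\underline k$ is lower semicontinuous and $\overline k$ is upper semicontinuous.

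\smallskip
\emph{2.} For $b\in\cD_\lambda(s,a)$ we have
\[
\Phi_{\lambda^*}(s,a)\ge A^\pi(s,b)-\lambda^*c(a,b)=\Phi_\lambda(s,a)+(\lambda-\lambda^*)c(a,b).
\]
Substitute $b=\underline T_\lambda(s,a)$ or $b=\overline T_\lambda(s,a)$ and integrate. For both $k=\underline k$ and $k=\overline k$, this gives
\[
(\lambda-\lambda^*)\bigl(k(\lambda)-\varepsilon\bigr)\le G(\lambda^*,f)-G(\lambda,f)\le0 .
\]
Hence $\underline k(\lambda)\le\varepsilon$ for $\lambda>\lambda^*$, and $\overline k(\lambda)\ge\varepsilon$ for $0\le\lambda<\lambda^*$. By semicontinuity, $\underline k(\lambda^*)\le\varepsilon$ always, and $\overline k(\lambda^*)\ge\varepsilon$ if $\lambda^*>0$. This yields $t^*$.

\smallskip
\emph{3.} Put $k^*:=t^*\underline k(\lambda^*)+(1-t^*)\overline k(\lambda^*)$. Whether or not $\lambda^*=0$, we have $k^*\le\varepsilon$ and $\lambda^*k^*=\lambda^*\varepsilon$. Send $a$ to $\underline T_{\lambda^*}(s,a)$ with probability $t^*$ and to $\overline T_{\lambda^*}(s,a)$ otherwise. This couples $\pi(\cdot|s)$ with the policy \eqref{eq:policy} at average cost $k^*$, so that policy is feasible. Both destinations lie in $\cD_{\lambda^*}(s,a)$, whence
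\[
R(\tilde\pi)=\int\Phi_{\lambda^*}\dd\mu+\lambda^*k^*=G(\lambda^*,f).
\]
Optimality follows from Proposition~\ref{prop:weak}.
\end{proof}

\begin{remark}
From the previous subsection, this argument uses only Proposition~\ref{prop:weak} and the existence of $\lambda^*$, shown at the start of Step~1. It therefore proves Theorem~\ref{thm:dual} a second time, without Hahn--Banach, Riesz, or conditional distributions.
\end{remark}

\end{document}
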